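\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{theorem}{\sc theorem}[section]
\newtheorem{lemma}{\sc lemma}[section]
\newtheorem{defn}{\sc definition}
\newtheorem{examp}{\sc example}
\newtheorem{remk}{\sc remark}
\newtheorem{corol}{\sc corollary}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{\large\sc On the critical order for local minimizers of the $l_p$ regularized tensor complementarity problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In this article we ask how large a local minimizer of the $l_p$ regularized Fischer--Burmeister model of TCP$(q,\A)$ can be. The answer changes between order six and order seven. For order $m\le 6$ and regularization parameter $t$, every local minimizer satisfies $tp\|u\|_p^p\le\frac{25}{4}\|q\|^2$, whatever the tensor and the dimension, and we find the best constant for each order. For $m\ge7$ there is no bound independent of the tensor, even for diagonal tensors of small norm. For data with entries in $\{0,\pm1\}$, $t=1$ and rational $p$, the largest value of $\|u\|_p^p$ at a local minimizer is $\Theta(n)$ if $m\le6$ and $2^{2^{\Theta(n)}}$ if $m\ge7$. We also show that the Kanzow--Kleinmichel function with parameter $\lambda$ gives a bound independent of the tensor exactly when $\lambda<16(m-1)/m^2$.\\

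\noindent{\bf Keywords:} Tensor complementarity problem, sparse solution, $l_p$ regularized minimization, Fischer--Burmeister function, local minimizer.

\noindent{\bf AMS subject classifications:} 15A69, 90C26, 90C33.
\end{abstract}

\section{Introduction}
Nash equilibria of multilinear games can be computed from a tensor complementarity problem, as Huang and Qi \cite{HQ} showed. Equilibria that use few pure strategies then correspond to sparse solutions. Given a real tensor $\A$ of order $m$ and dimension $n$ and a vector $q\in\R^n$, the problem TCP$(q,\A)$ of Song and Qi \cite{SQ} asks for $u\in\R^n$ with
\begin{equation}
u\ge0,\qquad \A u^{m-1}+q\ge0,\qquad u^T(\A u^{m-1}+q)=0 .
\end{equation}
The case $m=2$ is the linear complementarity problem (LCP). For sparse solutions of the LCP see \cite{CX}, and for sparse solutions with $Z$-tensors and related classes see \cite{LQX} and \cite{SDCW}.

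Shang, Zhang and Xiu \cite{SZX} approximated sparse solutions of the LCP by $l_p$ regularization. Deb and Das \cite{DD} extended this approach to tensors through the model
\begin{equation}\label{model}
\min_{u\in\R^n} f(u)=\tfrac12\|\Phi_{FB}(u)\|^2+t\|u\|_p^p,\qquad t>0,\quad 0<p<1,
\end{equation}
where $\Phi_{FB}$ is the Fischer--Burmeister residual of TCP$(q,\A)$. The model is not convex, so its local minimizers matter in computation.

The main tool for studying such points is a lower bound on their nonzero entries. It is due to Chen, Xu and Ye \cite{CXY} for least squares, and Chen, Ge, Wang and Ye \cite{CGWY} derived from it rules for choosing $t$. Lu \cite{Lu} treated losses with a globally Lipschitz gradient, a property that the first term of (\ref{model}) usually lacks when $m\ge3$. The results for (\ref{model}) in \cite[Theorems 3.8 and 3.9]{DD} concern local minimizers in a prescribed level set. They are stated in terms of an upper bound $\mu$ for the set $S_p^*$ of all local minimizers.

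How large can $\mu$ be? Every global minimizer satisfies $t\|u\|_p^p\le f(0)\le2\|q\|^2$, a bound in which the tensor does not appear. Comparing function values gives no such information about the other local minimizers. We prove that $S_p^*$ has a bound independent of the tensor if and only if
\[
m<4+2\sqrt2,\qquad\mbox{that is,}\qquad m\le6 .
\]
Up to order six, including the LCP, this removes the level set hypothesis from the lower bound and from the choice of $t$. From order seven on, $\mu$ can be doubly exponential in $n$ for a $Z$-tensor with entries $0$ and $-1$. Stationary points of the unregularized Fischer--Burmeister merit function are classically studied under structural assumptions such as the $P_0$ property; see \cite{FS} and \cite{KK}. Our upper bounds assume nothing about $\A$, not even that the problem is solvable. We know of no earlier result on this dependence on the order.

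Section 2 fixes the notation and states the results that we quote. In Section 3 we first show that $S_p^*$ is bounded for each instance. We then treat the orders $m\le6$ and $m\ge7$ in turn, and finally give two modifications of the model that restore the bound in higher order.

\section{Preliminaries}
Let $m\ge2$ and $[n]=\{1,\dots,n\}$, and let $T_{m,n}$ be the set of real tensors of order $m$ and dimension $n$. We write $\|u\|$ for the Euclidean norm, $\|\A\|$ for the Frobenius norm and $\|u\|_0$ for the number of nonzero entries of $u$. Also $\|u\|_p^p=\sum_i|u_i|^p$, so that $\|u\|\le\|u\|_p$. The positive and negative parts of $q$ are $q_+$ and $q_-$. For $\A\in T_{m,n}$ put
\[
F_i(u)=(\A u^{m-1})_i=\sum_{i_2,\dots,i_m=1}^n a_{ii_2\dots i_m}u_{i_2}\cdots u_{i_m},\qquad w=F(u)+q .
\]

\begin{defn}\cite{LQX}
A $Z$-tensor is a tensor with no positive off-diagonal entry.
\end{defn}

The Fischer--Burmeister function \cite{Fi} is $\phi(a,b)=\sqrt{a^2+b^2}-a-b$. It is positively homogeneous, it is nonincreasing and $2$-Lipschitz in each variable, and $\phi(a,b)\ge-b$. The function $\psi=\frac12\phi^2$ is continuously differentiable \cite{FS}. Throughout we write $(a,b)=R(\alpha,\beta)$ with $R\ge0$ and $\alpha^2+\beta^2=1$, where any unit vector may be used if $R=0$. With subscripts denoting partial derivatives,
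\begin{equation}\label{polar}
\phi=R(1-\alpha-\beta),\qquad \psi_a=(\alpha-1)\phi,\qquad \psi_b=(\beta-1)\phi .
\end{equation}
The vector $\Phi_{FB}(u)$ has entries $\phi(u_i,w_i)$, and we put $\Psi(u)=\frac12\|\Phi_{FB}(u)\|^2$.

\begin{defn}\cite{CXY,Lu}
A vector $u$ is a stationary point of (\ref{model}) if
\begin{equation}\label{stat}
u_i\,\partial_i\Psi(u)+tp|u_i|^p=0\quad\mbox{for all } i\in[n].
\end{equation}
\end{defn}

The following lemma is standard in $l_p$ minimization.

\begin{lemma}\label{support}
Every local minimizer of $f$ is a stationary point. If $u$ is a local minimizer of $f$ on the subspace $\{v: v_i=0 \mbox{ whenever } u_i=0\}$, then $u\in S_p^*$.
\end{lemma}
\begin{proof}
For the first claim, differentiate with respect to the nonzero coordinates. For the second, let $v$ be near $u$ and let $v'$ be its projection on the subspace. Since $\Psi$ is locally Lipschitz, there is a constant $C$ such that
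$f(v)\ge f(v')+\sum_{i:\,u_i=0}(t|v_i|^p-C|v_i|)$.
This is at least $f(u)$ when $v$ is close enough to $u$.
\end{proof}

We call a set or map \emph{definable} if it is definable with parameters in the real exponential field. Semialgebraic sets and the graph of $|x|^p$ are definable. Definability is preserved by finite Boolean operations, products and projections.

\begin{theorem}\cite{Wi,DM}\label{omin}
A definable subset of $\R$ is a finite union of points and intervals. A definable family of nonempty sets has a definable selection. A definable real function on an interval $(s_0,\infty)$ is continuously differentiable for all large arguments.
\end{theorem}

\begin{theorem}\cite[Theorem 1]{BR}\label{ball}
Let $P$ be a polynomial in $N$ variables, of degree at most $d\ge2$, with integer coefficients of bit size at most $\tau$. Every bounded connected component of the real zero set of $P$ lies in the ball of radius $2^{\tau d^{O(N)}}$ about the origin.
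\end{theorem}

\section{Main results}
We begin with a single instance. The boundedness of $S_p^*$ is stated in \cite[Theorem 3.5]{DD} with an appeal to coercivity. A coercive function can have an unbounded set of local minimizers, so we give a proof. It uses the curve argument familiar from definable Sard theorems; see \cite{Ku}.

\begin{theorem}\label{finite}
Fix $\A\in T_{m,n}$, $q$, $p$ and $t_0>0$. The stationary points of (\ref{model}) for all $t\ge t_0$ lie in one bounded set. For all sufficiently large $t$, the only stationary point is $0$.
\end{theorem}
\begin{proof}
The set of pairs $(u,t)$ that satisfy (\ref{stat}) and $t\ge t_0$ is definable. Suppose that $\|u\|_p^p$ is unbounded on it. By Theorem \ref{omin}, it contains a definable curve $(u(s),t(s))$ with $\|u(s)\|_p^p=s$ for all large $s$. For large $s$ the curve is continuously differentiable, and each $u_i(s)$ is either always zero or never zero. Hence (\ref{stat}) gives
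\[
\frac{d}{ds}\Psi(u(s))=-t(s)\frac{d}{ds}\|u(s)\|_p^p\le-t_0 ,
\]
which contradicts $\Psi\ge0$. This proves the first claim. A stationary point with $u_i\ne0$ satisfies $tp=|u_i|^{1-p}|\partial_i\Psi(u)|$. The right side is bounded on bounded sets, which proves the second claim.
\end{proof}

To get explicit bounds we differentiate $f$ along rays. On the unit circle define
\[
\omega_m(\alpha,\beta)=m+(m-2)(\alpha-\beta),\qquad \sigma_m=\min\omega_m=m-\sqrt2\,(m-2).
\]
The minimum is attained in the direction $(-1,1)$. Note that $\sigma_m>0$ for $m\le6$ and $\sigma_m<0$ for $m\ge7$.

\begin{lemma}\label{euler}
For all $(a,b)\in\R^2$,
\begin{equation}\label{identity}
a\psi_a+(m-1)\,b\psi_b=\omega_m(\alpha,\beta)\,\psi .
\end{equation}
Consequently, if $(u_i,w_i)=R_i(\alpha_i,\beta_i)$ and $E(u)=\sum_i\omega_m(\alpha_i,\beta_i)\psi(u_i,w_i)$, then
\begin{equation}\label{radial}
\frac{d}{ds}f(su)\Big|_{s=1}=E(u)+tp\|u\|_p^p-(m-1)\sum_{i=1}^nq_i\psi_b(u_i,w_i).
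\end{equation}
This quantity is zero at every stationary point.
\end{lemma}
\begin{proof}
Both sides of (\ref{identity}) vanish if $R=0$. For $R>0$ we have
\begin{equation}\label{Rder}
2aRR_a=R^2+a^2-b^2,\qquad 2bRR_b=R^2+b^2-a^2 .
\end{equation}
Hence $2Ra\phi_a=(R-a)^2-b^2=(R-a+b)\phi$, that is, $a\psi_a=(1-\frac{a-b}{R})\psi$. By symmetry $b\psi_b=(1+\frac{a-b}{R})\psi$, and (\ref{identity}) follows. Formula (\ref{radial}) now follows from $F(su)=s^{m-1}(w-q)$. Its left side is the sum over $i$ of the left sides of (\ref{stat}).
\end{proof}

The next lemma produces local minimizers from a single inequality.

\begin{lemma}\label{escape}
Let $n=1$. Suppose that $a\ne0$ and $b$ satisfy
\begin{equation}\label{descent}
(m-1)q\psi_b(a,b)-\big[a\psi_a(a,b)+(m-1)b\psi_b(a,b)\big]>tp|a|^p .
\end{equation}
Then for $\A=(b-q)/a^{m-1}$ the function $f$ has a local minimizer $sa$ with $s>1$.
\end{lemma}
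\begin{proof}
At $u=a$ we have $w=b$, so (\ref{descent}) says that $s\mapsto f(sa)$ has a negative derivative at $s=1$. This function tends to infinity with $s$. It therefore attains its minimum over $[1,\infty)$ at some $s>1$.
\end{proof}

Wherever $\omega_m>0$, put
\[
K_m(\alpha,\beta)=\frac{(m-1)^2(1-\beta)^2}{2\,\omega_m(\alpha,\beta)} .
\]
By (\ref{polar}),
\begin{equation}\label{K}
(m-1)^2\psi_b^2=4K_m\,\omega_m\psi .
\end{equation}
For $m\le6$ let $\kappa_m$ be the maximum of $K_m$ on the unit circle.

\begin{lemma}\label{constants}
(a) For $2\le m\le6$ we have $m-1\le\kappa_m\le\frac{4(m-1)^2}{3m-2}\le\frac{25}4$. Moreover $\kappa_2=1$ and $\kappa_6=\frac{25}4$.\\
(b) For every $m$, if $\psi_b(\alpha,\beta)>0$ then $\omega_m>0$ and $K_m\le\frac{m-1}4$.
\end{lemma}
\begin{proof}
(a) On the unit circle $\omega_2=2\ge\frac12(1-\beta)^2$ and $\omega_6=2(1+\alpha)^2+2(1-\beta)^2$. Therefore
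\[
\omega_m=\frac{6-m}4\,\omega_2+\frac{m-2}4\,\omega_6\ge\frac{3m-2}8(1-\beta)^2 ,
\]
which gives the upper bound. For the rest note that $K_m(0,-1)=m-1$ and $K_6(-1,0)=\frac{25}{4}$.

(b) By (\ref{polar}) we have $\alpha+\beta>1$, so $0<\beta<1$. Then
\[
\omega_m\ge m+(m-2)(1-2\beta)\ge2(m-1)(1-\beta)\ge2(m-1)(1-\beta)^2>0 .\qedhere
\]
\end{proof}

Now we prove the bound for orders up to six.

\begin{theorem}\label{low}
Let $2\le m\le6$ and $Q=\kappa_m\|q_-\|^2+\frac{m-1}4\|q_+\|^2$. For every $\A\in T_{m,n}$, every stationary point $u$ of (\ref{model}), and hence every local minimizer, satisfies
\begin{equation}\label{mainbound}
tp\|u\|_p^p\le Q,\qquad \Psi(u)\le\frac{4Q}{\sigma_m}.
\end{equation}
In the first inequality neither $\kappa_m$ nor $\frac{m-1}4$ can be decreased, for any $p$, even for local minimizers in dimension one.
\end{theorem}
\begin{proof}
Put $c_i=\kappa_m$ if $q_i\le0$ and $c_i=\frac{m-1}4$ if $q_i>0$. We claim that
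\[
(m-1)q_i\psi_b(u_i,w_i)\le2\sqrt{c_iq_i^2}\,\sqrt{\omega_m(\alpha_i,\beta_i)\psi(u_i,w_i)} .
\]
This is clear if the left side is not positive. Otherwise $\psi_b(u_i,w_i)$ has the sign of $q_i$, and the claim follows from (\ref{K}) and Lemma \ref{constants}(b). Write $E=E(u)$. Lemma \ref{euler} and the Cauchy--Schwarz inequality give $E+tp\|u\|_p^p\le2\sqrt{QE}$, that is,
\[
(\sqrt E-\sqrt Q)^2+tp\|u\|_p^p\le Q .
\]
Thus $tp\|u\|_p^p\le Q$ and $\sigma_m\Psi(u)\le E\le4Q$.

For sharpness take a unit vector $(\alpha,\beta)$ other than $(0,\pm1)$ and $(1,0)$. Then $\alpha\neq0$ and $\psi_b(\alpha,\beta)\ne0$. Let $n=1$ and let $q=\pm1$ have the sign of $\psi_b(\alpha,\beta)$. At $(a,b)=R(\alpha,\beta)$ the left side of (\ref{descent}) equals
\[
(m-1)|\psi_b(\alpha,\beta)|\,R-\omega_m(\alpha,\beta)\psi(\alpha,\beta)\,R^2 .
\]
By (\ref{K}) its maximum over $R>0$ is $K_m(\alpha,\beta)$. Fix the maximizing $R$. Given $0<K'<K_m(\alpha,\beta)$, choose $t$ with $tp|a|^p=K'$. Lemma \ref{escape} then gives a local minimizer with $tp|u|^p>K'q^2$.

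First let $(\alpha,\beta)\to(1,0)$ with $\beta>0$. Then $q=1$ and $K_m\to\frac{m-1}4$. Next let $(\alpha,\beta)$ tend to a maximizer of $K_m$. Then $K_m\to\kappa_m>\frac{m-1}4$, so eventually $q=-1$ by Lemma \ref{constants}(b). Hence both constants are best possible.
\end{proof}

In particular, if $m\le6$ and $q=0$, then $0$ is the only stationary point. For $q\neq0$ we obtain a lower bound and a rule for choosing $t$ that hold for all local minimizers. Part (a) below combines Theorem \ref{low} with the first order argument of \cite{CXY,SZX,DD}.

\begin{corol}\label{lower}
Let $2\le m\le6$, $\A\in T_{m,n}$ and $q\ne0$. Put
\[
\mu=\Big(\frac Q{tp}\Big)^{1/p},\qquad G(r)=2\big(1+(m-1)\|\A\|r^{m-2}\big)\sqrt{8Q/\sigma_m}.
\]
Every stationary point $u$ of (\ref{model}) has the following properties.\\
(a) If $u_i\ne0$, then $(tp/G(\mu))^{1/(1-p)}\le|u_i|\le\mu$.\\
(b) $tp\,\|u\|_0^{1-p/2}\le Q^{1-p}G(\mu)^p$.\\
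(c) If $k\in[n]$ and $tp>\max\{Q,\;k^{p/2-1}Q^{1-p}G(1)^p\}$, then $\|u\|_0<k$.
\end{corol}
\begin{proof}
By Theorem \ref{low}, $\|u\|\le\mu$ and $\|\Phi_{FB}(u)\|\le\sqrt{8Q/\sigma_m}$. The Jacobian of $F$ has operator norm at most $(m-1)\|\A\|\|u\|^{m-2}$, and $|\psi_a|,|\psi_b|\le2|\phi|$. Hence $\|\nabla\Psi(u)\|\le G(\mu)$. If $I$ is the support of $u$, then (\ref{stat}) gives
\[
\sum_{i\in I}|u_i|^{2p-2}\le\big(G(\mu)/(tp)\big)^2 ,
\]
and (a) follows. Let $\theta=\frac{2-2p}{2-p}$, so that $p\theta+(2p-2)(1-\theta)=0$. By H\"older's inequality,
\[
|I|\le\Big(\sum_{i\in I}|u_i|^p\Big)^{\theta}\Big(\sum_{i\in I}|u_i|^{2p-2}\Big)^{1-\theta}\le\Big(\frac{Q^{1-p}G(\mu)^p}{tp}\Big)^{\frac2{2-p}} .
\]
This is (b). In (c) we have $\mu<1$, so $G(\mu)\le G(1)$ and (b) applies.
\end{proof}

\begin{remk}
The rules for local minimizers in a level set in \cite[Theorem 2]{CGWY} and \cite[Theorem 3.9]{DD} contain the factor $k^{p-1}$. The smaller factor $k^{p/2-1}$ in (c) is the one found in \cite[Theorem 1]{CGWY} for global minimizers of the least squares model.
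\end{remk}

We turn to the orders $m\ge7$. Here nothing like (\ref{mainbound}) or Corollary \ref{lower}(c) holds, even with constants that depend on $n$ and on an upper bound for $\|\A\|$.

\begin{theorem}\label{high}
Let $m\ge7$, $q\in\R^n$, $p\in(0,1)$ and $t,\varepsilon,B>0$. There is a diagonal tensor $\A\in T_{m,n}$ with $\|\A\|<\varepsilon$ such that, for every $I\subseteq[n]$, the model (\ref{model}) has a local minimizer $u$ with support $I$ and $u_i<-B$ for all $i\in I$. For odd $m$ the diagonal entries can be taken positive.
\end{theorem}
\begin{proof}
For a diagonal tensor, $f(u)=\sum_if_i(u_i)$, where $f_i$ is a one dimensional model with datum $q_i$. At $(a,b)=(-X,X)$ with $X>0$, condition (\ref{descent}) for $f_i$ reads
\begin{equation}\label{Xcond}
-\sigma_mX^2-(m-1)(\sqrt2-1)q_iX>tpX^p .
\end{equation}
Since $\sigma_m<0$, it holds for all $i$ when $X$ is large. Take $a_{i\dots i}=(X-q_i)/(-X)^{m-1}$. These entries tend to $0$ as $X\to\infty$, and for odd $m$ they are eventually positive. Each $f_i$ has a local minimizer below $-X$ by Lemma \ref{escape}, and another at $0$ by Lemma \ref{support}. Choose the first for $i\in I$ and the second for $i\notin I$.
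\end{proof}

\begin{examp}
Let $m=7$, $n=1$, $q=0$, $t=1$, $p=\frac12$ and $\A u^6=X^{-5}u^6$ with $X\ge4$. The only solution of TCP$(q,\A)$ is $0$. Since $(5\sqrt2-7)X^2>\frac12\sqrt X$, condition (\ref{Xcond}) holds and there is a local minimizer $u<-X$. So $S_p^*$ cannot be bounded in terms of the solution set. The estimate of that kind in \cite[Theorem 3.6]{DD} has to be read as a statement about global minimizers.
\end{examp}

The tensors above have very small entries. The next theorem shows that integer data do not help. It uses repeated powering, the classical way to obtain doubly exponential numbers from small polynomial systems. By Theorem \ref{low}, no such chain can produce a large local minimizer when $m\le6$.

\begin{theorem}\label{double}
Let $m\ge7$. Put $\nu=1$ for even $m$ and $\nu=2$ for odd $m$, and let
\[
D=\frac{m-2}{\nu},\qquad X=2^{D^{\,n-2}} .
\]
There is $n_0(m)$ such that for each $n\ge n_0(m)$ some $Z$-tensor $\A\in T_{m,n}$ with entries in $\{0,-1\}$ has the following property. For all $p\in(0,1)$, $0<t\le\sqrt X$ and $\|q\|\le\sqrt X$, the model (\ref{model}) has a local minimizer with $u_n<-X$.
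\end{theorem}
\begin{proof}
Define $\A$ by
\begin{align*}
F_1(u)&=-u_n^3u_1^{m-4}-2u_n^2u_1^{m-3},\\
F_k(u)&=-u_nu_{k-1}^{m-2}-u_n^{m-1-\nu}u_k^{\nu}\qquad(2\le k\le n-1),\\
F_n(u)&=-u_nu_{n-1}^{m-2}.
\end{align*}
The coefficient $-2$ is represented by two entries $-1$ with permuted indices. Let
\[
\Omega=\{u:\ u_1,\dots,u_{n-1}\ge0,\ \ X\le-u_n\le2X\}.
\]
On $\Omega$ write $x=-u_n=sX$ with $s\in[1,2]$, and $r_k=u_k/x$ for $k<n$. Since $m-1-\nu$ is even,
\begin{equation}\label{rows}
\begin{gathered}
F_1=x^{m-1}r_1^{m-4}(1-2r_1),\qquad F_k=x^{m-1}(r_{k-1}^{m-2}-r_k^\nu),\\
F_n=Xs^{m-1}(Xr_{n-1})^{m-2}.
\end{gathered}
\end{equation}
As $f$ is coercive, it has a minimizer $u$ on $\Omega$. We show that $1<s<2$ at this point. Below, $n$ is large and $o(1)$ refers to $n\to\infty$ with $m$ fixed, uniformly in $p$, $t$ and $q$.

\smallskip\noindent\emph{Step 1: a test point.} Let $h(s)=\phi(-s,s^{m-1})$. Then $h(s)>s$, so $h(2)>2$. Also $h(1)=\sqrt2$, and $h(1)h'(1)=\sigma_m<0$ by (\ref{identity}). Fix $s_0\in(1,2)$, depending only on $m$, such that $c=\frac12h(s_0)^2<1$.

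Let $\bar u\in\Omega$ be the point with $s=s_0$ and ratios $\bar r_k=2^{-D^{k-1}}$. Then $X\bar r_{n-1}=1$. By (\ref{rows}), $F_k(\bar u)=0$ for $k<n$ and $F_n(\bar u)=Xs_0^{m-1}$. Since $\phi$ is $2$-Lipschitz in $b$, we get $\|\Phi_{FB}(\bar u)\|\le Xh(s_0)+2\|q\|$. Also $t\|\bar u\|_p^p\le2nX^{3/2}$. Hence
\begin{equation}\label{test}
f(u)\le f(\bar u)\le(c+o(1))X^2<X^2 .
\end{equation}

\noindent\emph{Step 2: the ratios at $u$.} By (\ref{test}), $-w_k\le\phi(u_k,w_k)\le\sqrt2X$ for every $k$. So $F_k(u)\ge-2X$, and
\[
F_k(u)/x^{m-1}\ge-\eta,\qquad\mbox{where }\ \eta=2X^{2-m}\le2X^{-5}.
\]
If $r_1>\frac12$, then (\ref{rows}) gives $r_1-\frac12\le2^{m-5}\eta$. For $2\le k\le n-1$ it gives $r_k\le r_{k-1}^D+\eta^{1/\nu}$. Thus
\[
r_1\le\bar r_1+X^{-2},\qquad r_k\le r_{k-1}^D+X^{-2}.
\]
The map $r\mapsto r^D$ is increasing and $D$-Lipschitz on $[0,1]$. We have $D\ge2$, $\bar r_k=\bar r_{k-1}^D$, $\bar r_k\le\frac12$ and $D^nX^{-2}\le\frac12$. Induction on $k$ therefore gives $r_k\le\bar r_k+(D^k-1)X^{-2}$. In particular
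\[
Xr_{n-1}\le1+D^n/X=1+o(1).
\]

\noindent\emph{Step 3: the last coordinate.} By Step 2 and (\ref{rows}), $w_n/X\le s^{m-1}+o(1)$. As $\phi$ is nonincreasing and Lipschitz in $b$,
\[
\phi(u_n,w_n)=X\phi(-s,w_n/X)\ge X(h(s)-o(1)).
\]
If $s\in\{1,2\}$, this yields $f(u)\ge(1-o(1))X^2$, contrary to (\ref{test}) and $c<1$. Hence $1<s<2$. So $\Omega$ contains a neighbourhood of $u$ in the subspace of Lemma \ref{support}, and $u\in S_p^*$.
\end{proof}

We can now describe the worst case. Fix $p$ and take $t=1$. Let $M(m,n)$ be the supremum of $\|u\|_p^p$ over the local minimizers of all models (\ref{model}) in which $\A\in T_{m,n}$ and $q$ have entries in $\{0,\pm1\}$.

\begin{theorem}\label{worst}
(a) If $2\le m\le6$, then $cn\le M(m,n)\le\frac{25}{4p}\,n$, where $c>0$ depends only on $p$.\\
(b) If $m\ge7$, $n\ge n_0(m)$ and $p$ is rational, then
\[
2^{\,p\left(\frac{m-2}2\right)^{n-2}}\le M(m,n)\le2^{\,m^{Cn}},
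\]
where $C$ depends only on $p$. The lower bound holds for irrational $p$ too.
\end{theorem}
\begin{proof}
(a) The upper bound follows from Theorem \ref{low}. For the lower bound take $F_i(u)=u_i^{m-1}$ and $q_i=-1$ for all $i$. Then $f(u)=\sum_ig(u_i)$ with $g(0)=2>1=g(1)$. So $g$ has a global minimizer $y\ne0$, and $(y,\dots,y)^T\in S_p^*$.

(b) The lower bound follows from Theorem \ref{double}. For the upper bound write $p=k/l$ with positive integers $k,l$. Take variables $u,\rho,\alpha,\beta,z\in\R^n$ and abbreviate $\varphi_j=\rho_j^2(1-\alpha_j-\beta_j)$. Consider, for $i\in[n]$, the equations
\begin{gather*}
u_i=\rho_i^2\alpha_i,\qquad F_i(u)+q_i=\rho_i^2\beta_i,\qquad\alpha_i^2+\beta_i^2=1,\qquad z_i^{4l}=u_i^{2k},\\
l\,u_i\Big[(\alpha_i-1)\varphi_i+\sum_{j=1}^n(\beta_j-1)\varphi_j\,\partial_iF_j(u)\Big]+kz_i^2=0 .
\end{gather*}
By (\ref{polar}) and (\ref{stat}), their real solution set projects onto the set of stationary points. It is bounded, because $u$ is bounded by Theorem \ref{finite} and the first line then bounds the other variables. It is the zero set of the sum of the squares of the defining polynomials. This sum has $5n$ variables, degree $O(m)$ and integer coefficients of bit size $O(m\log n)$, with constants depending only on $p$. Theorem \ref{ball} gives the claim.
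\end{proof}

Finally we give two ways to restore the bound in higher order. The first is to minimize $f$ over $\R^n_+$. Local minimizers of that problem also satisfy (\ref{stat}).

\begin{theorem}
For every $m\ge2$ and $\A\in T_{m,n}$, every nonnegative stationary point of (\ref{model}) satisfies
\[
tp\|u\|_p^p\le(m-1)\big(\|q_-\|^2+\tfrac14\|q_+\|^2\big).
\]
\end{theorem}
\begin{proof}
Only directions with $\alpha\ge0$ are needed. For these $\omega_m\ge2+(m-2)(1-\beta)>0$. Since $0\le1-\beta\le2$, it follows that $\omega_m\ge\frac{m-1}2(1-\beta)^2$, so $K_m\le m-1$. The proof of the first inequality in (\ref{mainbound}) now applies with $m-1$ in place of $\kappa_m$.
\end{proof}

The second way keeps the problem unconstrained. For $0<\lambda<4$, Kanzow and Kleinmichel \cite{KK} introduced
\[
\phi_\lambda(a,b)=\sqrt{(a-b)^2+\lambda ab}-a-b .
\]
This function has the same zeros as $\phi=\phi_2$, and its square is continuously differentiable.

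\begin{theorem}\label{KKthm}
Replace $\phi$ by $\phi_\lambda$ in (\ref{model}), and put $\sigma=m-2(m-2)/\sqrt{4-\lambda}$.\\
(a) If $\lambda<16(m-1)/m^2$, then $\sigma>0$, and for every $\A\in T_{m,n}$ every stationary point satisfies $tp\|u\|_p^p\le2(m-1)^2\|q\|^2/\sigma$.\\
(b) If $\lambda\ge16(m-1)/m^2$, then for $n=1$, any $q<0$ and any $t$ and $p$, there are arbitrarily small tensors with arbitrarily large local minimizers.
\end{theorem}
\begin{proof}
The inequality $\sigma>0$ is equivalent to $m^2(4-\lambda)>4(m-2)^2$, and so to $\lambda<16(m-1)/m^2$. In this proof let $\psi=\frac12\phi_\lambda^2$ and
\[
R=\sqrt{(a-b)^2+\lambda ab}=\sqrt{\tfrac{4-\lambda}4(a-b)^2+\tfrac\lambda4(a+b)^2}.
\]
This $R$ satisfies (\ref{Rder}). Hence Lemma \ref{euler} holds with $m+(m-2)(a-b)/R$ in place of $\omega_m$. This factor is at least $\sigma$, with equality in the direction $(-1,1)$.

(a) Since $R$ is a norm with $R(0,1)=1$, we have $|R_b|\le1$ and $|\psi_b|\le2|\phi_\lambda|$. Let $y$ be the Euclidean norm of the residual vector at a stationary point. Then (\ref{radial}) gives
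\[
tp\|u\|_p^p\le2(m-1)\|q\|\,y-\tfrac\sigma2y^2\le2(m-1)^2\|q\|^2/\sigma .
\]

(b) Put $\gamma=\sqrt{4-\lambda}\in(0,2)$. At $(a,b)=(-X,X)$ we have $\phi_\lambda=\gamma X$ and $\psi_b=-\gamma(1-\frac\gamma2)X$. Since $\sigma\le0$, the left side of (\ref{descent}) is at least $(m-1)|q|\gamma(1-\frac\gamma2)X$. This exceeds $tpX^p$ for large $X$. The proof of Lemma \ref{escape} gives a local minimizer below $-X$ for $\A=(X-q)/(-X)^{m-1}$. The hypothesis forces $m\ge3$, so $\A\to0$ as $X\to\infty$.
\end{proof}

\begin{remk}
No single function of this type serves all orders. Let $\psi\ge0$ be continuously differentiable and positively homogeneous of degree two, with the same zeros as $\phi$. Suppose that $\psi_a\psi_b>0$ wherever $\psi>0$. This is the sign property behind the stationary point theorems for $P_0$ maps in \cite{FS,KK}. By homogeneity $\psi_a(-1,0)=-2\psi(-1,0)<0$, so $\psi_b(-1,b_0)<0$ for some small $b_0>0$. For all large $m$ we then have $a\psi_a+(m-1)b\psi_b<0$ at $(-1,b_0)$. The proof of Theorem \ref{high} applies with $(a,b)=X(-1,b_0)$.
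\end{remk}

\section{Conclusion}
In this article we determined when the local minimizers of the $l_p$ regularized Fischer--Burmeister model can be bounded without reference to the tensor. Such a bound exists exactly for orders up to six. It gives explicit estimates for the nonzero entries and the support size of every local minimizer. From order seven on, the local minimizers of each instance are still bounded, but they can be doubly exponentially large in the dimension and can persist for doubly exponentially large $t$. A nonnegativity constraint restores the bound in any order $m$, and so does the function $\phi_\lambda$ with $\lambda<16(m-1)/m^2$.

\begin{thebibliography}{99}
\bibitem{BR} S. Basu and M.-F. Roy. Bounding the radii of balls meeting every connected component of semi-algebraic sets. \emph{J. Symbolic Comput.}, 45:1270--1279, 2010. arXiv:0911.1340.
\bibitem{CGWY} X. Chen, D. Ge, Z. Wang and Y. Ye. Complexity of unconstrained $L_2$-$L_p$ minimization. \emph{Math. Program.}, 143:371--383, 2014. Theorem numbers refer to arXiv:1105.0638.
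\bibitem{CX} X. Chen and S. Xiang. Sparse solutions of linear complementarity problems. \emph{Math. Program.}, 159:539--556, 2016.
\bibitem{CXY} X. Chen, F. Xu and Y. Ye. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. \emph{SIAM J. Sci. Comput.}, 32:2832--2852, 2010.
\bibitem{DD} R. Deb and A. K. Das. On sparse solution of tensor complementarity problem. arXiv:2304.11986, 2023.
\bibitem{DM} L. van den Dries and C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.}, 84:497--540, 1996.
\bibitem{FS} F. Facchinei and J. Soares. A new merit function for nonlinear complementarity problems and a related algorithm. \emph{SIAM J. Optim.}, 7:225--247, 1997.
\bibitem{Fi} A. Fischer. A special Newton-type optimization method. \emph{Optimization}, 24:269--284, 1992.
\bibitem{HQ} Z.-H. Huang and L. Qi. Formulating an $n$-person noncooperative game as a tensor complementarity problem. \emph{Comput. Optim. Appl.}, 66:557--576, 2017.
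\bibitem{KK} C. Kanzow and H. Kleinmichel. A new class of semismooth Newton-type methods for nonlinear complementarity problems. \emph{Comput. Optim. Appl.}, 11:227--251, 1998.
\bibitem{Ku} K. Kurdyka. On gradients of functions definable in o-minimal structures. \emph{Ann. Inst. Fourier}, 48:769--783, 1998.
\bibitem{Lu} Z. Lu. Iterative reweighted minimization methods for $l_p$ regularized unconstrained nonlinear programming. \emph{Math. Program.}, 147:277--307, 2014.
\bibitem{LQX} Z. Luo, L. Qi and N. Xiu. The sparsest solutions to $Z$-tensor complementarity problems. \emph{Optim. Lett.}, 11:471--482, 2017.
\bibitem{SZX} M. Shang, C. Zhang and N. Xiu. Minimal zero norm solutions of linear complementarity problems. \emph{J. Optim. Theory Appl.}, 163:795--814, 2014.
\bibitem{SQ} Y. Song and L. Qi. Properties of tensor complementarity problem and some classes of structured tensors. \emph{Ann. Appl. Math.}, 33:308--323, 2017.
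\bibitem{SDCW} J. Sun, S. Du, Y. Chen and Y. Wei. The sparse solution to $\mathcal{KS}$-tensor complementarity problems. arXiv:2208.12444, 2022.
\bibitem{Wi} A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.}, 9:1051--1094, 1996.
\end{thebibliography}

\end{document}
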